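\documentclass[11pt]{article}
\usepackage{amsfonts,amsthm,amssymb,amsmath,a4wide}
\usepackage[utf8]{inputenc}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}
\title{Private quality of service in computing systems with speed scaling: a truthful-in-expectation approximation scheme and the price of budget balance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$ users who share a speed scaling machine and pay for its energy. Jobs are available at time zero and have public workloads. Each user privately values his completion time by any non-increasing piecewise linear function of publicly bounded bit precision. For every fixed rational power exponent $\alpha>1$, we give a polynomial time approximation scheme for quality of service minus energy which is truthful in expectation. With exact budget balance, the users keep a fraction $(1-\eps)(1-1/n)$ of the optimal welfare if rebates are allowed, and $(1-\eps)/H_n$ otherwise, where $H_n$ is the harmonic number. Under voluntary participation, a loss of order $1/n$ in the first case and the factor $H_n$ in the second are unavoidable.
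\end{abstract}

\section{Introduction}

A processor that runs faster serves its users sooner and consumes more energy. The right compromise depends on how much each user suffers from waiting, which only that user knows. The operator of a shared machine must therefore obtain this information, compute a good schedule from it, and divide the energy bill.

V\'asquez \cite{Vasquez} formulated this task as a game in which every user has his own quality of service function. He asked for a mechanism that maximizes total welfare, is budget-balanced and strategyproof, excludes nobody arbitrarily, and lets everybody opt out. He then studied deadline functions and linear functions separately, assuming that it is best to serve all users. To our knowledge, for general functions no approximation scheme was known, even with all information public.

We treat the general game, with jobs available at time zero, public workloads, and any non-increasing piecewise linear functions whose bit precision has a public bound. Our main result is an approximation scheme for the optimal welfare that is truthful in expectation (Theorems~\ref{thm:ptas} and~\ref{thm:mech}). There is no fully polynomial scheme unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{thm:hard}). From the scheme we obtain polynomial time mechanisms with all four properties. They guarantee $(1-\eps)(1-1/n)$ times the optimum if a user may receive money, and $(1-\eps)/H_n$ times the optimum if not, where $H_n=1+1/2+\dots+1/n$. Whatever the running time, a loss of order $1/n$ and the factor $H_n$ are necessary (Theorem~\ref{thm:lower}).

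Two difficulties shape the scheme. First, welfare is a difference. A job may consume exponentially more energy than the welfare it creates, so we cannot pay for rounding errors by running the machine $1+\eps$ times faster. Such a job must be placed very precisely, and other jobs may be due just after it ends. Second, to obtain truthfulness we optimize \emph{exactly} over a set of outcomes that is fixed before the users speak, although the precise positions depend on what they say.

\section{General Model}

There are a regulator and a set $N$ of $n\ge2$ users. User $i$ owns a job of publicly known workload $w_i>0$, available at time zero, and has a private quality of service function $Q_i$. A schedule consists of a set of executed jobs, an order on them and a speed function $s$. As in \cite{YDS}, its energy is $E=\int s(t)^\alpha\,\mathrm dt$. Throughout, $\alpha>1$ is a fixed rational number, and constants in $O(\cdot)$ depend only on $\alpha$. By convexity, the cheapest way to execute job $i$ in $\ell$ time units is at constant speed, and it costs
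\[
e_i(\ell):=w_i^\alpha\ell^{1-\alpha}.
\]

A mechanism receives a reported function from every user. It chooses a schedule and cost shares $C_i$, possibly at random. As in \cite{Vasquez}, a job that completes at time $t_i$ is delivered at an announced time $\hat t_i$, and we require $\hat t_i\ge t_i$. The welfare of user $i$ is $W_i:=Q_i(\hat t_i)-C_i$, where the first term is zero if his job is not executed. The total welfare is $WT:=\sum_iW_i$. The \emph{value} of an outcome is $\sum_iQ_i(\hat t_i)-E$, and $\OPT$ is the largest possible value. If the cost shares add up to $E$, then $WT$ equals the value.

The \emph{optimization problem} is to find an outcome of maximum value when the functions are known. The \emph{mechanism design problem} is to approach this value when they are private.

\subsection{Desirable properties of cost sharing mechanisms}

We use the following versions, for randomized mechanisms, of the requirements in \cite{Vasquez}.
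\begin{enumerate}
\item \emph{Budget balance.} In every realization $\sum_iC_i=E$. If only $\sum_iC_i\ge E$ is guaranteed, we say that the mechanism \emph{covers the energy}.
\item \emph{Truthfulness in expectation.} Whatever the others report, reporting $Q_i$ maximizes the expected welfare of user $i$.
\item \emph{No exclusion.} Fix the other reports and a time $d\ge2^{-L}$, where $L$ is the precision defined below. A user who reports a sufficiently large constant value up to time $d$, and zero afterwards, is served by time $d$ with probability one.
\item \emph{Voluntary participation.} A truthful user has $W_i\ge0$ in every realization. A user who reports the zero function is not served and pays nothing.
\end{enumerate}
A negative cost share is called a \emph{rebate}. We study mechanisms with and without rebates.

\subsection{Users}

A \emph{general user} has a function $Q_i:(0,\infty)\to[0,\infty)$ which is non-increasing, left-continuous and piecewise linear with finitely many pieces, and which vanishes after its last breakpoint. Jumps are allowed. The function is given by its rational breakpoints and the rational coefficients of its pieces. This includes both kinds of users in \cite{Vasquez}. A \emph{type A} user has value $U_i$ up to a deadline $d_i$ and zero afterwards. A \emph{type B} user has value $U_i-p_it$, which we cut off at zero because he can opt out.

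An instance has \emph{precision $L$} if all these numbers, and the workloads, have numerators and denominators of absolute value at most $2^L$. Then $Q_i\le2^L$, and $Q_i$ vanishes after time $2^L$. The regulator is given a bound $L$ that is valid for the workloads. Our mechanisms accept reports of any precision, and only their welfare guarantees need the reports to have precision $L$. Polynomial time means polynomial in $n$, $L$ and the length of the reports, for fixed $\alpha$ and $\eps$. Random choices have rational probabilities.

\section{General users}

\subsection{Optimization problem}

Let $\delta\le1/64$ be a power of $1/2$, small enough in terms of $\eps$ and $\alpha$. Let $M:=c_0(L+\lceil\log(n/\delta)\rceil)$, where $c_0$ is a large enough integer depending on $\alpha$. All logarithms are binary. Let $\nu$ be the denominator of $\alpha$. A speed is \emph{admissible} if it equals $(k2^{-M})^\nu$ for an integer $k\ge1$. A duration $d$ is admissible for job $i$ if the speed $w_i/d$ is admissible; then $d$ and $e_i(d)$ are rational.

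A \emph{ticket} $(a,\ell)$ entitles its holder to an interval of length $\ell$ on the machine that starts no later than $a$. If his job takes time $d\le\ell$, it is delivered at time $a+d$. The value of the ticket to user $i$ is
\[
v_i(a,\ell):=\max\bigl(\{0\}\cup\{Q_i(a+d)-e_i(d): d\le\ell \text{ admissible}\}\bigr).
\]
It is non-increasing in $a$ and non-decreasing in $\ell$. Within a piece of $Q_i$ the expression is strictly concave in $d$, and speeds whose energy exceeds $\sup Q_i$ are irrelevant. So binary search computes $v_i(a,\ell)$ and a best duration exactly in polynomial time. In instances of precision $L$,
\begin{equation}\label{eq:ticket}
v_i(a,\ell)\ge Q_i(a+\ell)-e_i(\ell)-2^{O(L)-M}.
\end{equation}
Indeed, this is trivial if $e_i(\ell)>2^L$. Otherwise $e_i(\ell)=w_i\rho^{\nu(\alpha-1)}$ with $\rho=(w_i/\ell)^{1/\nu}\le2^{O(L)}$. The exponent is a positive integer, and we round $\rho$ up to a multiple of $2^{-M}$.

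An assignment of at most one ticket to each user is \emph{feasible} if the promised intervals can be chosen disjoint.

\begin{theorem}\label{thm:ptas}
Fix $\eps>0$. There is a finite set $\mathcal R$ of lotteries over feasible assignments, depending only on the workloads and on $L$, with the following properties.
\begin{enumerate}
\item[(a)] For $S\subseteq N$, let $F(S)$ be the maximum over $\mathcal R$ of the expected total value of the tickets of the users in $S$. For any general users, a lottery that attains $F(S)$ and gives tickets only to $S$ can be computed exactly, and sampled, in polynomial time.
\item[(b)] If the instance has precision $L$, then $F(N)\ge(1-\eps)\OPT$.
\end{enumerate}
Moreover, the optimization problem has a deterministic polynomial time approximation scheme.
\end{theorem}

Pruhs and Stein \cite{PS} studied income minus energy with general income functions and release times, and gave an online algorithm with a constant ratio using speed augmentation. Kling and Pietrzyk \cite{KP} studied energy plus lost value for jobs with deadlines, also online. For type B users who must all be served, Megow and Verschae \cite{MV} obtained an approximation scheme for the cost. The closest work for general functions concerns a machine of fixed speed without energy costs. There Faenza, Segev and Zhang \cite{FSZ} gave a $(1/2-\eps)$-approximation and a quasi-polynomial scheme, without incentives.

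Like \cite{FSZ}, we separate scales, control the jobs that cross between them, and round small jobs by the method of Shmoys and Tardos \cite{ST}. We also use color coding \cite{AYZ}, and the idea of Dobzinski and Dughmi \cite{DD} that exact optimization becomes easy when round numbers are slightly favored. The step specific to speed scaling is Lemma~\ref{lem:trim}, which says how much each job can be shortened at a cost that is small compared to $\OPT$.

We first define $\mathcal R$, then prove (a), and then (b).

\paragraph{Frames.}
Let $G=2^g$ be the least power of two with $G\ge(8n/\delta)^{4+\alpha/(\alpha-1)}$, and let $B:=g/\delta$. For fixed $\delta$, the number $2^B$ is polynomial in $n$. Let $K\ge2$ be the least power of two with $KB\ge4M$, and let $\kappa:=\delta^{-2}\log K$. A \emph{frame} consists of three choices.
\begin{itemize}
\item An integer $\sigma\in(-M-KB/2,-M]$. We put $z_q:=2^{\sigma+qB}$, and say that the numbers in $[z_q,z_{q+1})$ have \emph{scale} $q$. All numbers in $[2^{-M},2^M]$ have a scale in $\{0,\dots,K-1\}$.
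\item A power of two $V$ such that the durations $\tau_i$ defined by $e_i(\tau_i)=V$ all lie in $[2^{-M},2^M]$. The scale of $\tau_i$ is the \emph{home} $h_i$ of user $i$.
\item A coloring $\chi:N\to\{1,\dots,\kappa\}$ from a fixed universal family \cite{CW}. This is a family of $O(n^2)$ colorings in which any two users get the same color with probability at most $1/\kappa$.
\end{itemize}
There are polynomially many frames. Since $\alpha$ is rational, homes can be computed exactly.

\paragraph{Layouts.}
The schedule has $K$ \emph{blocks}, numbered $0,\dots,K-1$. A \emph{layout} of block $q$ is a possibly empty sequence of \emph{ordinary windows}, each marked \emph{private} or \emph{shared}. The $r$-th one has length $x_r2^{k_r}z_q$, where the integers $x_r\ge1$ and $k_r$ satisfy
\begin{equation}\label{eq:layout}
0\le k_1\le k_2\le\dots\le B,\qquad \sum_r(1+\log x_r)\le\delta^{-5}B,\qquad \sum_rx_r2^{k_r}z_q\le z_{q+1}/2 .
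\end{equation}
Such a sequence can be written with $O(\delta^{-5}B)$ bits, so there are polynomially many.

In addition, one \emph{special window} may be inserted anywhere in the sequence. Its length is $xz_q$ for any integer $1\le x<2^{KB}$. Let $\Lambda_q$ be the length of the last special window in the blocks before $q$, or zero if there is none. Block $q$ may have a special window only if $\Lambda_q\le z_{q+1}/4$.

The windows of block $q$ are placed consecutively from time
\[
T_q:=z_q\bigl(1+\lceil\Lambda_q/z_q\rceil\bigr)\in[\Lambda_q+z_q,\ \Lambda_q+2z_q].
\]
Since $2z_q\le z_{q+1}/4$, the block ends by time $\Lambda_{q+1}+z_{q+1}\le T_{q+1}$, with or without a special window. Thus all windows are disjoint. A special window of block $q$ starts at a multiple of $z_q$ that is at most $z_{q+1}$, so it has at most $2^B$ possible starting times.

\paragraph{Plans.}
Consider the complete binary tree whose leaves are the blocks, from left to right. We identify a node $D$ with its set of blocks, and write $\|D\|$ for $B$ times their number. Let $\mathcal F_D$ be the family of all sets
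\[
X\cup\{i\in N: h_i\in D,\ \chi(i)\notin R\},\qquad X\subseteq N,\quad |X|\le1/\delta,\quad R\subseteq\{1,\dots,\kappa\}.
\]
It has polynomial size because $2^\kappa=K^{1/\delta^2}$. A \emph{distribution of the users} is a choice of $J_D\in\mathcal F_D$ for every node, such that the sets of the two children of $D$ are disjoint subsets of $J_D$. In particular, the sets $J_q$ of the leaves are disjoint.

A private or special window $[a,a+\lambda)$ offers the ticket $(a,\lambda)$. A shared window $[a,a+\lambda)$ offers the tickets $(a+\lambda,k\delta\lambda/n)$ for $k=1,\dots,n$, in any number of copies. Block $q$ has a variable $y_{i\theta}\ge0$ for each $i\in J_q$ and each ticket $\theta$ offered by one of its windows. The constraints are as follows.
\begin{itemize}
\item The variables of each user sum to at most $1$.
\item The variables of each private or special window sum to at most $1$.
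\item In a shared window of length $\lambda$, the variables weighted by the ticket lengths sum to at most $(1-\delta)\lambda$.
\end{itemize}
A \emph{plan} consists of a frame, layouts, a distribution of the users, and a vertex of this polytope for each block.

Let $\gamma:=\delta/(KB)$. The ticket $\theta$ of a special window of length $xz_q$ is honored only with probability
\[
\pi_\theta=\pi(x):=(1-\gamma)^{\text{number of ones in the binary expansion of }x}\ \ge\ 1-\delta .
\]
For all other tickets $\pi_\theta:=1$. The \emph{value of the plan} is $\sum_{i,\theta}\pi_\theta y_{i\theta}v_i(\theta)$. The set of plans does not depend on the functions $Q_i$.

\begin{lemma}\label{lem:round}
From a plan one can compute in polynomial time a lottery over feasible assignments in which user $i$ gets ticket $\theta$ with probability exactly $\pi_\theta y_{i\theta}$.
\end{lemma}

\begin{proof}
Each private or special window forms one slot. In each shared window, sort the pairs $(i,\theta)$ by non-increasing ticket length, and pour their masses $y_{i\theta}$ in this order into slots of capacity one, splitting a mass when a slot fills up. This gives a fractional matching in a bipartite multigraph between users and slots, whose edges are labeled by tickets. Write it as a convex combination of polynomially many matchings and draw one. Then cancel each special ticket $\theta$ with probability $1-\pi_\theta$.

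In a shared window, the ticket of the first slot has length at most $\delta\lambda$. The ticket of any later slot is no longer than the average length in the preceding slot, which is full. So the total length is at most $\delta\lambda+(1-\delta)\lambda$, and the jobs fit.
\end{proof}

We let $\mathcal R$ consist of these lotteries, one for each plan.

\begin{lemma}\label{lem:exact}
A plan of maximum value can be computed in polynomial time.
\end{lemma}

\begin{proof}
We try all frames. For a fixed frame, we first reduce the lengths of special windows to polynomially many candidates.

Fix a block $q$ and a possible starting time $a$ of its special window. The function $f_i(x):=v_i(a,xz_q)$ is non-decreasing on the integers $1\le x<2^{KB}$, and its values have polynomial bit length. By binary search, cut this range greedily into maximal intervals on which the first value of $f_i$ is at least $1-\gamma$ times the last. Apart from a possible interval of zeros, the first values of successive intervals grow by a factor of at least $1/(1-\gamma)$. So there are polynomially many intervals. Take the common refinement of these partitions over all users. For each left endpoint $x_0$ of the refinement and each $0\le h<KB$, declare $2^h\lceil x_0/2^h\rceil z_q$ a candidate.

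Among the optimal plans for the frame, take one whose special windows have least total length. Suppose one of them has a length $xz_q$ that is not a candidate. Let $x_0$ be the left endpoint of the interval containing $x$, for this block and starting time. Let $2^h$ be the lowest binary one of $x$, and put $x':=x-2^h$. Since $x\ne2^h\lceil x_0/2^h\rceil$, we have $x'\ge x_0$. Hence for every user
\[
\pi(x')f_i(x')\ \ge\ \frac{\pi(x)}{1-\gamma}\,(1-\gamma)f_i(x)=\pi(x)f_i(x).
\]
Replace $x$ by $x'$ and keep all variables. No $\Lambda_{q'}$ increases, no window starts later, and the polytopes are unchanged. We obtain a plan of at least the same value, a contradiction.

Now let $\Phi(D,J,\Lambda,\Lambda')$ be the best value obtainable in the blocks $q,\dots,q'$ of node $D$ when $J_D=J$, $\Lambda_q=\Lambda$ and $\Lambda_{q'+1}=\Lambda'$, or $-\infty$ if this is impossible. All these lengths range over zero and the candidates. At a leaf, either there is no special window and $\Lambda'=\Lambda$, or the special window has length $\Lambda'$. We enumerate the allowed layouts, and find an optimal vertex of the linear program of each. At a node with left child $D'$ and right child $D''$,
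\[
\Phi(D,J,\Lambda,\Lambda')=\max\ \bigl[\Phi(D',J',\Lambda,\Lambda'')+\Phi(D'',J'',\Lambda'',\Lambda')\bigr],
\]
where the maximum is over $\Lambda''$ and over disjoint subsets $J'\in\mathcal F_{D'}$ and $J''\in\mathcal F_{D''}$ of $J$. There are polynomially many states and transitions. The answer is the best entry of the root with $\Lambda=0$.
\end{proof}

\paragraph{Structure of an optimal schedule.}
We turn to part (b). Assume that the instance has precision $L$ and that $\OPT>0$.

\begin{lemma}\label{lem:numbers}
We have $\OPT\ge2^{-O(L)}$. Some optimal schedule has no idle time, runs each executed job $j$ at constant speed for a duration $\ell_j\ge2^{-O(L)}$, and gives it a positive net value $Q_j(t_j)-e_j(\ell_j)$.
\end{lemma}

\begin{proof}
Making speeds constant, deleting jobs of non-positive net value and removing idle time do not decrease the value. Afterwards $e_j(\ell_j)\le2^L$ and $t_j\le2^L$, so $2^{-O(L)}\le\ell_j\le2^L$. The optimum is attained by compactness, since the $Q_j$ are upper semicontinuous.

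Some job has positive net value when it is executed alone. Its best duration is a breakpoint, or a stationary point of a function $U-pd-e_j(d)$ with $p>0$. At such a point the net value is $U-\alpha(\alpha-1)^{(1-\alpha)/\alpha}w_jp^{(\alpha-1)/\alpha}$. In both cases the net value is $X-Y$ with $X>Y>0$, where $X$ and $Y^k$ are rationals of $O(L)$ bits for an integer $k$ depending only on $\alpha$. Hence $X-Y\ge(X^k-Y^k)/(kX^{k-1})\ge2^{-O(L)}$.
\end{proof}

By the choice of $M$, the error term in (\ref{eq:ticket}) is now at most $\delta\OPT/n$. Also, the power of two $V$ with $V\le\OPT<2V$ is allowed in a frame, and we use this $V$.

Fix a schedule as in Lemma~\ref{lem:numbers} and number its jobs $1,2,\dots$ in order. Job $j$ runs in $[a_j,b_j)$, of length $\ell_j$. Define
\[
m_1:=2^{-M},\qquad m_j:=\min\{\ell_j,2a_j\}\quad(j\ge2),\qquad u_j:=m_1+\dots+m_j .
\]
Then $m_j\le\ell_j$ and $2^{-M}\le u_j\le b_j\le2^L$. The next lemma shows that every job can be shortened by a small fraction of $m_j$. So $u_j$ measures the slack that we can create up to job $j$, and it will determine how finely we round there.

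\begin{lemma}\label{lem:trim}
$\sum_j e_j(\ell_j)\,m_j/\ell_j=O(\OPT)$.
\end{lemma}

\begin{proof}
Split the jobs into two classes, adding each job in turn to a class whose total length is currently smallest. Schedule each class alone, giving job $j\ge2$ the duration $\ell_j+m_j/5$ and job $1$ its old duration. The predecessors of $j\ge2$ in its class had total length at most $a_j/2$. So $j$ completes by
\[
\frac65\cdot\frac{a_j}2+\ell_j+\frac{2a_j}5=b_j .
\]
Each of the two schedules has value at most $\OPT$. Together they have value at least $\OPT$ plus the energy saved. Therefore
\[
\OPT\ \ge\ \sum_{j\ge2}\bigl(e_j(\ell_j)-e_j(\ell_j+m_j/5)\bigr)\ \ge\ \frac{\alpha-1}{5\cdot2^\alpha}\sum_{j\ge2}e_j(\ell_j)\frac{m_j}{\ell_j}.
\]
The term of job $1$ is at most $2^{O(L)-M}\le\OPT$.
\end{proof}

Put $\ell'_j:=\ell_j-25\delta m_j\ge\ell_j/2$. By Lemma~\ref{lem:trim} and the mean value theorem,
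\begin{equation}\label{eq:trim}
\sum_j\bigl(e_j(\ell'_j)-e_j(\ell_j)\bigr)=O(\delta)\OPT,\qquad\text{while}\qquad \sum_{i\le j}\ell'_i=b_j-25\delta u_j .
\end{equation}

Call job $j$ \emph{long} if $m_j<\ell_j$; this includes job $1$. With $u_0:=0$, a long job satisfies $m_j\ge2a_j\ge2u_{j-1}$, and hence $m_j\ge u_j/2$. Define the \emph{width} of a long job as $\omega_j:=\log(2b_j/u_j)\ge1$, and put $\omega_j:=1$ for the other jobs. For long jobs $j<j'$ we have $u_{j'}\ge2a_{j'}\ge2b_j$, that is,
\begin{equation}\label{eq:apart}
\log u_{j'}\ge\log u_j+\omega_j .
\end{equation}
Since $e_j(\ell_j)=V(\tau_j/\ell_j)^{\alpha-1}$, Lemma~\ref{lem:trim} gives $\tau_j=O\bigl(\ell_j(\ell_j/m_j)^{1/(\alpha-1)}\bigr)$. Every job satisfies $\ell_j/u_j\le\ell_j/m_j\le2^{\omega_j}$. So there is a constant $c$, depending only on $\alpha$, with
\begin{equation}\label{eq:home}
\log\tau_j\le\log u_j+c\,\omega_j\qquad\text{for all }j.
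\end{equation}
Let $q_j$ be the scale of $u_j$. We will place job $j$ in block $\min\{q_j,h_j\}$.

\begin{lemma}\label{lem:select}
There are $\sigma$, $\chi$, a distribution of the users, and a set of \emph{surviving} jobs of total net value at least $(1-O(\delta))\OPT$, such that every survivor $j$ belongs to $J_{\min\{q_j,h_j\}}$ and satisfies
\begin{equation}\label{eq:margin}
Gz_{q_j}\le u_j\le z_{q_j+1}/G,\qquad \tau_j\le z_{h_j+1}/G .
\end{equation}
\end{lemma}

\begin{proof}
Choose $\sigma$ and $\chi$ uniformly and independently. Then $\sigma$ is uniform modulo $\|D\|$ for every node $D$ other than the root. We delete jobs in three steps, each of which deletes a given job with probability $O(\delta)$. As net values are positive, some choice retains the claimed value.

First, delete $j$ if $\log u_j$ or $\log\tau_j$ is within distance $g$ of $\sigma+B\mathbb Z$. This has probability at most $2(2g+1)/B\le6\delta$, and it ensures (\ref{eq:margin}).

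Call $j$ a \emph{guest} if $q_j<h_j$. Second, delete a guest $j$ if some node $D$ with $\|D\|>\omega_j/\delta$ contains $q_j$ but not $h_j$. Such a node is not the root. Let $Z$ be the least value of $\|D\|$ above $\omega_j/\delta$ among the nodes other than the root; if there is none, $j$ is not deleted. Deletion implies that $\sigma+Z\mathbb Z$ meets $(\log u_j,\log\tau_j]$. By (\ref{eq:home}), this has probability at most $(c\omega_j+1)/Z\le(c+1)\delta$. Since $B>1/\delta$, all remaining guests are long.

Let $X_D$ be the set of remaining guests with $q_j\in D$ and $h_j\notin D$. They have widths at least $\delta\|D\|$, and their numbers $\log u_j$ lie in a half-open interval of length $\|D\|$. So $|X_D|\le1/\delta$ by (\ref{eq:apart}). Let $Y_D$ be the union of the sets $X_{D'}$, where $D'$ ranges over the left siblings of $D$ and of its ancestors. Then $|Y_D|\le\delta^{-1}\log K$, and $Y_D$ only grows as we descend the tree.

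Third, delete $j$ if it has the same color as another job in $Y_{h_j}$. The sets $Y_D$ do not depend on $\chi$, so this has probability at most $\delta^{-1}(\log K)/\kappa=\delta$. Restrict $X_D$ and $Y_D$ to the survivors, and define
\[
J_D:=X_D\cup\{i\in N:h_i\in D,\ \chi(i)\notin\chi(Y_D)\}\in\mathcal F_D .
\]
We call the second set the resident part of $J_D$. By the third step,
\begin{quote}
$(*)$ a survivor $j$ with $h_j\in D$ and $j\notin Y_D$ is in the resident part of $J_D$.
\end{quote}

Let $D'$ and $D''$ be the left and right children of $D$. Their resident parts are contained in that of $D$. The home of a guest lies to the right of $q_j$, so $X_{D''}\subseteq X_D$. A job $j\in X_{D'}\setminus X_D$ has $h_j\in D$, and $j\notin Y_D$ because $q_j\in D$. So $j\in J_D$ by $(*)$. Thus $J_{D'},J_{D''}\subseteq J_D$.

The two resident parts are disjoint, and so are $X_{D'}$ and $X_{D''}$. The set $X_{D'}$ avoids the resident part of $J_{D''}$ because $X_{D'}\subseteq Y_{D''}$. The set $X_{D''}$ avoids the resident part of $J_{D'}$ because its homes lie outside $D$. So we have a distribution of the users. Finally, a surviving guest is in $X_{q_j}$, and any other survivor is in $J_{h_j}$ by $(*)$.
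\end{proof}

\begin{lemma}\label{lem:layout}
Some plan has value at least $(1-O(\delta))\OPT$.
\end{lemma}

\begin{proof}
Use the frame and the distribution of Lemma~\ref{lem:select}. Call a survivor \emph{regular} if $q_j\le h_j$, and \emph{advanced} otherwise.

\emph{The windows.} The regular jobs with $u_j\in[2^k,2^{k+1})$ form \emph{level} $k$. Each block contains $B$ levels. Cut $[2^k,2^{k+1})$ into $1/\delta$ equal half-open parts. The regular jobs with $u_j$ in one part form a \emph{round}. A long job has $u_j\ge2u_{j-1}$, so only the first job of a level can be long. Hence the jobs of a level other than its first have total length at most $2^k$, and the jobs of a round other than its first have total length at most $\delta2^k$. A job of level $k$ is \emph{small} if $\ell_j\le\delta^32^k$, and \emph{large} otherwise. Long jobs are large, and a level has at most $1+\delta^{-3}$ large jobs.

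We build block $q$ round by round, in increasing order. In level $k$, all window lengths are rounded up to multiples of $\delta^42^k$. If the level is not empty, this unit is a power of two between $z_q$ and $z_{q+1}/4$, by (\ref{eq:margin}).

Each large job $j$ of the round, in order, receives a private window of length $\ell'_j$, rounded up. The only exception is the last long regular job of the block, whose window is declared special. If the round has small jobs, let $s\le2\delta2^k$ be the sum of their lengths $\ell'_j$. We append a shared window whose length $\lambda$ is $(1+4\delta)s+\delta^22^k$, rounded up. Each small job has $\ell'_j\le\delta\lambda$, and takes the shortest ticket of length at least $\ell'_j$. These tickets have total length at most $s+\delta\lambda\le(1-\delta)\lambda$.

After the last round we append a shared window of length $z_{q+1}/4=2^{B-2}z_q$. Every advanced job with home $q$ takes its shortest ticket. These tickets fill at most a fraction $\delta$ of the window.

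\emph{The layouts are allowed.} Level $k$ has at most $2\delta^{-3}$ windows. Their total length exceeds the sum of the $\ell'_j$ of its jobs by at most
\begin{equation}\label{eq:pad}
\delta^{-1}\cdot9\delta^22^k+2\delta^{-3}\cdot\delta^42^k=11\delta2^k .
\end{equation}
Measured in the unit $\delta^42^k$, the window of a long job $j$ has length at most $2^{\omega_j}\cdot2\delta^{-4}$, and every other window of the level has length at most $2\delta^{-4}$. By (\ref{eq:apart}), the widths of the long regular jobs of the block, except the last, sum to at most $B$. So the first sum in (\ref{eq:layout}) is at most
\[
2\delta^{-3}B\bigl(2+4\log(1/\delta)\bigr)+B+1\le\delta^{-5}B .
\]
The exponents of the units are non-decreasing by construction.

Let $u\le z_{q+1}/G$ be the largest $u_j$ of a regular job in the block. The regular jobs that are not long have total length at most $u$. If $j$ is the last long one, the other long ones have total length at most $a_j\le u$. By (\ref{eq:pad}) the excess is at most $u$. So the ordinary windows have total length at most $3u+z_{q+1}/4\le z_{q+1}/2$.

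A special window in block $q$ has a length that is a multiple of $z_q$ and is less than $2^{L+1}<2^{KB}z_q$. Its rounding adds at most $z_{q+1}$. Hence, for every $q$,
\begin{equation}\label{eq:offset}
\Lambda_q=0\quad\text{or}\quad\Lambda_q\le\ell'_i+z_q\ \text{ for a job $i$ with }q_i<q .
\end{equation}
If $j$ owns the special window of block $q$, this gives $\Lambda_q\le a_j+z_q\le u_j+z_q\le z_{q+1}/4$, as required. Our assignment is a feasible $0/1$ point of each polytope, and thus a vertex. So we have a plan.

\emph{Nobody is late.} We claim that the ticket $(a,\ell)$ of each survivor $j$ satisfies $a+\ell\le b_j$. Let $j$ be regular, in block $q$ and level $k$. The block starts by $\Lambda_q+2z_q$. The jobs after $j$ in its round take at most $\delta u_j$. The excess (\ref{eq:pad}) of all levels up to $k$ is at most $22\delta u_j$. Finally, $a+\ell$ exceeds the end of the round only for a shared ticket, and then by at most $\delta\lambda\le\delta u_j$. With (\ref{eq:offset}), (\ref{eq:margin}) and (\ref{eq:trim}) we get
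\[
a+\ell\le\sum_{i\le j}\ell'_i+3z_q+24\delta u_j\le\sum_{i\le j}\ell'_i+25\delta u_j=b_j .
\]
Let $j$ be advanced, with home $q<q_j$. Then $z_{q+1}\le u_j/G$, and
\[
a+\ell\le\Lambda_{q+1}+2z_{q+1}\le\sum_{i\le j}\ell'_i+3z_{q+1}\le b_j .
\]

\emph{The value.} A regular job has $\ell\ge\ell'_j$. An advanced job has $\ell=\delta z_{h_j+1}/(4n)\ge\delta G\tau_j/(4n)$, so
\[
e_j(\ell)\le V\bigl(4n/(\delta G)\bigr)^{\alpha-1}\le\delta\OPT/n .
\]
By (\ref{eq:ticket}), in both cases the ticket is worth at least $Q_j(b_j)-e_j(\ell'_j)-2\delta\OPT/n$. By (\ref{eq:trim}) and Lemma~\ref{lem:select}, these values sum to at least $(1-O(\delta))\OPT$. Every ticket is honored with probability at least $1-\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ptas}]
For (a), apply Lemmas~\ref{lem:exact} and~\ref{lem:round} with the functions of the users outside $S$ replaced by zero. In each linear program we may fix the variables of these users to zero, which selects a face of the polytope and keeps the optimum. Part (b) is Lemma~\ref{lem:layout} for small enough $\delta$. For the deterministic scheme, read $L$ from the input, take the best matching in the proof of Lemma~\ref{lem:round}, and honor all its tickets.
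\end{proof}

The dependence of the running time on $\eps$ cannot be made polynomial.

\begin{theorem}\label{thm:hard}
Unless $\mathrm P=\mathrm{NP}$, the optimization problem with general users has no fully polynomial time approximation scheme.
\end{theorem}

\begin{proof}
Minimizing the weighted tardiness $\sum_jc_j\max\{0,t_j-d_j\}$ on a machine of unit speed is strongly NP-hard \cite{LRB}. Take an instance with polynomially bounded integer data, processing times $w_j$ and optimum $T^*$. Put $P:=\sum_jw_j$ and $\Gamma:=\sum_jc_j$, so that $T^*\le\Gamma P$. The function $\psi(s):=s^\alpha-1-\alpha(s-1)$ satisfies $\psi(s)\ge c'\min\{|s-1|,(s-1)^2\}$ on $s\ge0$, for a rational constant $0<c'\le1$. Let $\mu:=c'/(72\Gamma^3P^2)$ and $U:=P+2$. Define $Q_j(t):=U-\mu c_j\max\{0,t-d_j\}$ for $t\le P$, and $Q_j(t):=0$ afterwards.

Running at unit speed shows $\OPT\ge nU-P-\mu T^*\ge(n-1)U+1$. So a schedule of value at least $\OPT-\mu/3$ completes all jobs by time $P$, and it satisfies
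\[
(E-P)+\mu\sum_jc_j\max\{0,t_j-d_j\}\le\mu(T^*+1/3).
\]
Here $E-P=\int_0^P\psi(s(t))\,\mathrm dt$, which therefore lies in $[0,2\mu\Gamma P]$. With $\zeta:=1/(6\Gamma P)$ we have $|s-1|\le\zeta+\psi(s)/(c'\zeta)$, and so $\int_0^P|s(t)-1|\,\mathrm dt\le1/(3\Gamma)$. Running the same order at unit speed thus changes each completion time by at most $1/(3\Gamma)$. Its weighted tardiness is an integer at most $T^*+2/3$, so the order is optimal. Since $\OPT\le nU$, a relative error of $\mu/(3nU)$ suffices to find it.
\end{proof}

\subsection{Mechanism design problem}

\begin{theorem}\label{thm:mech}
Fix $\eps>0$. For general users there are three polynomial time mechanisms with properties 2, 3 and 4 and the following further properties. The welfare bounds hold for truthful reports of precision $L$.
\begin{enumerate}
\item[(a)] The first covers the energy without rebates, and its outcome has expected value at least $(1-\eps)\OPT$.
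\item[(b)] The second is budget-balanced, gives a rebate to at most one user, and satisfies $\Ex[WT]\ge(1-\eps)(1-1/n)\OPT$.
\item[(c)] The third charges every user exactly the energy spent on his own job. So it is budget-balanced without rebates. It satisfies $\Ex[WT]\ge(1-\eps)\OPT/H_n$.
\end{enumerate}
\end{theorem}

The charges in (c) are the proportional cost shares of \cite{Vasquez}, although our mechanism may deliberately run jobs faster than necessary. For type B users who are all served, D\"urr, Je\.z and V\'asquez \cite{DJV1} gave a truthful mechanism that overcharges by a constant factor. In \cite{DJV2} they studied equilibria when such users announce deadlines.

Given Theorem~\ref{thm:ptas}, we use known methods. Exact optimization over a fixed set of lotteries allows Vickrey--Clarke--Groves payments \cite{LS,DD}. Giving the surplus to a random user who is left out is the sink method; see \cite{Faltings,NS}. Part (c) is a form of money burning, where logarithmic guarantees are due to Hartline and Roughgarden \cite{HR} and, with many parameters, to Ezra, Schoepflin and Shaulker \cite{ESS}. The lottery over coalitions in (c) comes from the formula for the Shapley value. We believe that it has been used for money burning before, and claim no novelty for it.

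\begin{proof}
We first describe a mechanism for a set $S\subseteq N$ chosen independently of the reports. Compute a lottery attaining $F(S)$ for the reported functions. Let $\bar v_i$ be the expected reported value of the ticket of $i\in S$, and put
\[
P_i:=F(S\setminus\{i\})-\bigl(F(S)-\bar v_i\bigr).
\]
The same lottery is available for $S\setminus\{i\}$, and $F$ is monotone, so $0\le P_i\le\bar v_i$. Draw the tickets. No plan uses the machine before time $z:=2^{-M-KB/2}$. So we can give each user $i\notin S$ the ticket $((i-1)z/n,z/n)$, where $N=\{1,\dots,n\}$.

If user $i$ holds a ticket $(a,\ell)$ of reported value $v>0$, we run his job for the best admissible duration $d$ and deliver it at time $a+d$. He pays $e_i(d)$, plus a \emph{surcharge} $vP_i/\bar v_i$ if $i\in S$. The other users are not served and pay nothing.

The surcharge lies in $[0,v]$. Hence the energy is covered and property 4 holds in every realization.

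Whatever user $i$ reports, his true quality of service minus the energy of his job is at most the true value of his ticket, with equality if he is truthful. This gives property 2 for $i\notin S$, whose ticket is fixed. For $i\in S$ the expected surcharge is $P_i$. So his expected welfare is at most the value of the chosen lottery, evaluated with his true function and the reports of the others, minus $F(S\setminus\{i\})$. Neither $\mathcal R$ nor $F(S\setminus\{i\})$ depends on his report. Telling the truth maximizes this bound and attains it. So property 2 holds, and a truthful $i\in S$ has
\begin{equation}\label{eq:vcg}
\Ex[W_i]=F(S)-F(S\setminus\{i\}).
\end{equation}

For property 3, let $i$ report value $U$ up to time $d\ge2^{-L}$. There are finitely many possible tickets, and admissible speeds are unbounded. So for large $U$, every ticket with $a<d$ leads to delivery by time $d$ and has value $U$ minus a constant, while all other tickets have value zero. This settles the case $i\notin S$. For $i\in S$, some plan gives him a ticket with $a<d$ with probability one: take a single private window of length $z_0$ in block $0$, and put $J_D=\{i\}$ on the path to that block and $J_D=\emptyset$ elsewhere. As $\mathcal R$ is finite, for large $U$ every optimal lottery gives him such a ticket with probability one.

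(a) Take $S=N$. The expected value of the outcome is $F(N)$.

(b) Choose a user $k$ uniformly, take $S=N\setminus\{k\}$, and pay all surcharges to $k$. This rebate is non-negative and independent of his report, so properties 2--4 remain true. The budget is balanced. Using the optimal lottery for $N$ in each term shows $\sum_kF(N\setminus\{k\})\ge(n-1)F(N)$. Hence $\Ex[WT]\ge(1-1/n)F(N)$.

(c) Choose $k\in\{1,\dots,n\}$ with probability $1/(kH_n)$, and then a uniform set $S$ of size $k$. Keep all charges and delivery times, but accelerate each job until its energy equals its charge. The job still fits in its interval. All numbers remain rational if we divide its workload between its old speed and one sufficiently high admissible speed. No user's welfare changes. Let $F_k$ be the average of $F$ over the sets of size $k$. By (\ref{eq:vcg}),
\[
\Ex[WT]\ \ge\ \sum_{k=1}^n\frac1{kH_n}\cdot k\,(F_k-F_{k-1})=\frac{F(N)}{H_n}.
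\]
In all three cases Theorem~\ref{thm:ptas}(b) completes the proof.
\end{proof}

\section{Type A users}

We now show that the losses caused by budget balance already occur when all users are of type A, with the same public deadline.

\begin{theorem}\label{thm:lower}
Consider a mechanism of any running time for type A users with deadline $1$ and values $U_i\ge0$. Suppose that it covers the energy and has properties 2 and 4.
\begin{enumerate}
\item[(a)] For all sufficiently large $n$, there is an instance of precision $O(\log n)$ on which $\Ex[WT]<\bigl(1-\frac1{100n}\bigr)\OPT$.
\item[(b)] If it gives no rebates, then for all $n$ and $\eps>0$ there is an instance, of precision depending on $n$ and $\eps$, on which $\Ex[WT]<(1+\eps)\OPT/H_n$.
\end{enumerate}
\end{theorem}

Together with Theorem~\ref{thm:mech}, this determines the best guarantee under properties 1--4, over all precisions and without regard to running time. It is $1-\Theta(1/n)$ with rebates. Without rebates its supremum is exactly $1/H_n$.

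Part (a) compares profiles with different numbers of active users, as is done for the redistribution of auction payments in \cite{GC,Moulin}. Here the comparison must also cover randomized and inefficient mechanisms. Nath and Sandholm \cite{NS} give related bounds for unrestricted valuations. Part (b) embeds the single item lower bound of \cite{HR} in our model.

\begin{proof}
Fix the reports of all users but one. Let $W(U)$ be his expected welfare when he truthfully reports the value $U$, and let $p(U)$ be the probability that he is then served on time. Property 2 gives
\begin{equation}\label{eq:ic}
W(U')\ge W(U)+(U'-U)\,p(U).
\end{equation}
In particular, $W$ is non-decreasing and $1$-Lipschitz. Since the energy is covered, $WT$ never exceeds the value of the outcome.

(a) There are $n-1$ small users with workload $1/n^2$ and values $x_i\in[0,1]$. One big user has workload $w$ and value $w^\alpha+\beta$, where $w$ is the least $\nu$-th power of an integer with $w^{\alpha-1}\ge2n^2$. Serving the big user and $k$ small users on time takes energy at least $(w+k/n^2)^\alpha\ge w^\alpha+2k$, so this outcome has value at most $\beta-k$. If the big user is not served on time, the value is at most the sum of the $x_i$ of the small users who are. On the other hand, $\OPT\ge\max\{\beta,\sum_ix_i\}-1/n$.

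Suppose the claim fails. By permuting the small users at random, we may assume that the mechanism treats them symmetrically. Put $m:=\lfloor n/4\rfloor$ and $y:=1/16$. All profiles below satisfy $\max\{\beta,\sum_ix_i\}\le m+1$. So for large $n$ they satisfy
\begin{equation}\label{eq:near}
\Ex[WT]\ge\max\Bigl\{\beta,\sum_ix_i\Bigr\}-y^2 .
\end{equation}
Call a small user \emph{active} if his value is $1$, and \emph{inactive} if it is $0$. Consider one small user, and let every other small user be active or inactive.

Suppose first that $\beta=k\in\{m-1,m\}$ and that exactly $k$ others are active. If his value is $y$, the outcome has value at most $k+y$ when he is served on time, and at most $k$ otherwise. By (\ref{eq:near}), $p(y)\ge1-y$. By (\ref{eq:ic}),
\begin{equation}\label{eq:up}
W(1)\ge W(y)+(1-y)^2\ge W(0)+1-2y .
\end{equation}
Suppose next that $\beta=m$ and that exactly $m-1$ others are active. If his value is $1-y$, the outcome has value at most $m-y$ when he is served on time, and at most $m$ otherwise. So $p(1-y)\le y$, and
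\begin{equation}\label{eq:down}
W(1)\le W(1-y)+y\le W(0)+2y .
\end{equation}

For $\beta=m$, with $k$ small users active and the rest inactive, let $A_k$ and $Z_k$ be the expected welfare of an active and of an inactive user. All welfares are non-negative. With $m+1$ active users their sum is at most $m+1$. So $A_{m+1}\le1$, and (\ref{eq:up}) gives $Z_m\le2y$. With $m-1$ active users their sum is at most $m$. So $Z_{m-1}\le m/(n-m)\le1/3$, and (\ref{eq:down}) gives $A_m\le1/3+2y$.

Finally, let $m$ users be active. If $\beta=m-1$, each of them has expected welfare at least $1-2y$ by (\ref{eq:up}), which leaves at most $2ym$ to the big user. So he has at most $2ym+1$ if $\beta=m$. For this last profile, (\ref{eq:near}) yields
\[
m-y^2\ \le\ (2ym+1)+mA_m+(n-1-m)Z_m\ \le\ 1+\frac m3+\frac{n+m}8 .
\]
Dividing by $n$ and letting $n$ grow gives $1/4\le1/12+5/32=23/96$, a contradiction.

(b) All workloads are $1$, and $U_i=1+\mu X_i$. The $X_i$ are independent on $\{0,\dots,T\}$, with $\Pr[X_i\ge x]=(1-\rho)^x$ for $0\le x\le T$, where $0<\rho<1$. The rational $\mu>0$ is so small that $1+\mu T<2^{\alpha-1}$. Serving $k\ge2$ users on time costs at least $k^\alpha$, which exceeds the sum of their values. So at most one user is served on time. The others pay exactly zero, and therefore he pays at least $1$. Thus $W(1)=0$, and by (\ref{eq:ic}),
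\[
W(1+\mu x)\le\mu\sum_{k=1}^xp(1+\mu k).
\]
Since $\Pr[X_i\ge k]\le\Pr[X_i=k]/\rho$, averaging over the profiles gives
\[
\Ex[W_i]\le\frac\mu\rho\,\Pr[i\text{ is served on time}],\qquad\text{and so}\qquad \Ex[WT]\le\frac\mu\rho .
\]
On the other hand, $\OPT\ge\mu\max_iX_i$. As $T\to\infty$ and then $\rho\to0$, the quantity $\rho\,\Ex[\max_iX_i]$ tends to the expected maximum of $n$ independent standard exponential variables, which is $H_n$. So for suitable $T$ and $\rho$ the claimed strict inequality holds on average, and hence for some profile.
\end{proof}

\end{document}
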